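# Almost Sure Consensus of Networked Lagrangian Systems From One Uncalibrated Scalar Measurement Each

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how little an uncertain Lagrangian system must sense about its neighbors to reach consensus without communication. Each system knows its own state in its own coordinates, has a clock that runs at the common rate, and reads one nonnegative scalar. The scalar is only known to lie between two class-$\mathcal K$ functions of the distance to the farthest current neighbor. It gives no direction and need not be monotone or repeatable. For every such pair of functions, we construct a randomized adaptive controller under which the positions converge to a common point with probability one. The delays must be bounded, and the union of the graphs over uniformly bounded intervals must contain a directed spanning tree whose root does not depend on the random draws. A single controller serves all power-law bounds and all network sizes. We also show that, in dimension at least two and without a common origin, no controller serves all pairs of bounds. The convergence is slow, so the result concerns solvability rather than performance.

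## I. Introduction

Distributed controllers for rendezvous and synchronization are judged in large part by how little they ask of the network. As regards topology, consensus is known to survive switching as long as the graphs jointly and uniformly contain a directed spanning tree [2], [3]. Less is known about how little may be asked of the sensors.

For uncertain Lagrangian systems with $m$ degrees of freedom, the controller in [4] uses the position and velocity of each neighbor. Wang [1] solved the case of switching directed topology by dynamic feedback that uses only physically coupled action, so that no artificial variable is communicated. He also noted that one $m$-dimensional combination of position and velocity is enough [1, Remark 4]. Later work treats time-varying delays [5] and dispenses with the neighbors' velocities [6], [7]. All these controllers tell a system in which direction its neighbors lie.

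Schemes that use scalar measurements fall mainly into two groups. Localization-based schemes [8], [9] reconstruct relative positions from calibrated distances to individually recognized neighbors. Extremum-seeking schemes [10], [11] recover the gradient of a smooth cost on a fixed network, using dithers that differ among the agents. Two labeled agents can also meet by sensing whether their distance has decreased [12]. A recent account [13] notes that a survey of geometric consensus had identified no solution for range-only gathering; that literature often also forbids memory, which we allow. Both groups need a measurement from which a direction can be recovered. To our knowledge, it has not been settled whether consensus is possible when a system can sense only *that* it disagrees with its neighbors.

In this paper, we show that it is possible. The scalar reading may be chosen by an adversary between two given class-$\mathcal K$ functions of the disagreement. The systems have no identifiers and need not share an origin, axes or units. They do not know the size of the network, its connectivity period or the bound on the delays. They do measure their own states, and their clocks run at the same rate. Under the connectivity condition of [1], the positions converge almost surely to a common point (Theorem 1). For $m\ge2$ and no common origin, some prior bound on the sensor is indispensable, and at bounded speed no power-law rate holds for all power-law sensors (Theorem 2).

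The torque law is the Slotine–Li law [20] used in [1], and the new element is the dynamic feedback that drives it. A system moves at random and pauses longer when its reading is smaller. This is the principle of orthokinesis [14] and of Ashby's homeostat [15]. It also underlies trial-and-error learning [16], [17] and decentralized constraint satisfaction [18], which deal with finite action sets and a fixed interaction structure. The fact that rare, very long pauses dominate time averages is familiar from trap models [19]. Our contribution is a multiscale estimate that makes this mechanism work on a continuum under directed switching, and an averaging step that turns agreement most of the time into convergence.

## II. Preliminaries

### A. Graph Theory

The interaction among $n\ge2$ systems at time $t$ is described by a directed graph on $\{1,\dots,n\}$. The edge $(i,j)$ is present if $j$ belongs to the neighbor set $\mathcal N_i(t)$ sensed by system $i$. A vertex is a *root* if every other vertex has a directed path to it. Given $T_D>0$, the *union graph* of an interval consists of the edges that are present in it for a total time of at least $T_D$.

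*Assumption 1:* There exist $T_0,T_D>0$ and a nonrandom sequence of vertices $i_0,i_1,\dots$ such that $i_j$ is a root of the union graph of $[jT_0,(j+1)T_0)$ for every $j$.

Every switching signal admitted in [1, Theorem 1] satisfies this assumption. The graph may also depend on the motion, provided that the roots $i_j$ do not. This is so if there is a fixed root, and in particular if the union graphs are strongly connected.

### B. Equations of Motion of Lagrangian Systems

System $i$ obeys
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i,\qquad q_i\in\mathbb R^m, \tag{1}$$
with smooth coefficients that have the following standard properties [21].

*Property 1:* $M_i$ is symmetric and uniformly positive definite.

*Property 2:* $\dot M_i-2C_i$ is skew-symmetric.

*Property 3:* $M_i\dot\zeta+C_i\zeta+g_i=Y_i(q_i,\dot q_i,\zeta,\dot\zeta)\vartheta_i$, where the smooth regressor $Y_i$ is known and the constant vector $\vartheta_i$ is unknown.

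System $i$ measures $q_i$ and $\dot q_i$. Its position in the common space is
$$\xi_i=A_iq_i+b_i,$$
where the invertible matrix $A_i$ and the vector $b_i$ are constant and unknown. The setting of [1] is $A_i=I$, $b_i=0$.

### C. Sensing Model

The disagreement of system $i$ is
$$d_i(t)=\max_{j\in\mathcal N_i(t)}\big|\xi_i(t-T'_{ij}(t))-\xi_j(t-T_{ij}(t))\big|,$$
with $d_i=0$ if $\mathcal N_i(t)$ is empty. The delays take values in $[0,\bar T]$, where $\bar T$ is unknown. All that system $i$ learns about the others is a scalar reading $y_i(t)\ge0$.

A *ladder* is a sequence with $\delta_0=1/2$ and $0<\delta_{l+1}\le\delta_l^2$. The *standard ladder* is $\delta_l=2^{-2^l}$.

*Assumption 2:* For a known ladder and an unknown integer $N\ge1$, and for all $i$, $t$ and $l\ge0$,
$$d_i\le\delta_{l+N}\ \Rightarrow\ y_i\le\delta_l,\qquad d_i>\delta_l\ \Rightarrow\ y_i>\delta_{l+N}. \tag{2}$$

Condition (2) remains true if $N$ is increased.

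*Lemma 1:*

1. If $\underline h(d_i)\le y_i\le\bar h(d_i)$ for class-$\mathcal K$ functions $\underline h,\bar h$, then (2) holds for a ladder determined by $\underline h$ and $\bar h$.
2. Suppose that, for some positive $c_1,c_2,a_1,a_2$,
$$y_i\ge c_1\min\{d_i,1\}^{a_1},\qquad y_i\le c_2d_i^{a_2}\ \text{ whenever } d_i\le1. \tag{3}$$
Then (2) holds for the standard ladder.

*Proof:* For 1), take $N=1$ and choose $\delta_{l+1}\le\delta_l^2$ so small that $\bar h(\delta_{l+1})\le\delta_l$ and $\delta_{l+1}<\underline h(\delta_l)$. For 2), we have $\delta_{l+N}=\delta_l^{2^N}$ and $\delta_l\le1/2$. Hence a large $N$ gives $c_2\delta_{l+N}^{a_2}\le\delta_l$ and $\delta_{l+N}<c_1\delta_l^{a_1}$ for all $l$. ∎

The neighbor sets, delays and readings at time $t$ may be arbitrary measurable functions of $t$ and of the random draws made by the controllers strictly before $t$. Assumptions 1 and 2 and the delay bound are required for every outcome.

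## III. Consensus With Scalar Sensing

In this section, we design a controller that makes all $\xi_i$ converge to one point and all $\dot q_i$ converge to zero. Choose $\gamma_0=0$, $\gamma_1\ge1$, $\gamma_2,\dots$ such that
$$\gamma_{l+1}\ge2\gamma_l,\qquad \ln(1/\delta_{l+j})=o(\gamma_l)\ \text{ as } l\to\infty,\text{ for each fixed } j. \tag{4}$$
The recursion $\gamma_l=2\gamma_{l-1}+l\ln(1/\delta_{2l})$ always works, and $\gamma_l=l\,2^l$ works for the standard ladder. Let $\lambda_l=e^{-\gamma_l}$, so that $\lambda_{l+1}\le\lambda_l^2$. For $k\ge1$, define
$$\nu_k=\lceil\sqrt k\,\rceil,\qquad L_k=\frac1{\lambda_{k+2\nu_k}},\qquad B_k=\lceil\lambda_{k+\nu_k}L_k\rceil,\qquad \Sigma_k=\sum_{j=1}^{k-1}L_j .$$

System $i$ generates a piecewise constant, right-continuous set point $p_i(t)\in\mathbb R^m$. It holds $p_i=q_i(0)$ until an arbitrary nonrandom starting time $o_i\ge0$, and then follows three rules.

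1. *Stages.* Stage $k$ is the interval $[o_i+\Sigma_k,\,o_i+\Sigma_{k+1})$. At its beginning, $p_i$ is reset to the *home* $x_i^k$. Here $x_i^1=q_i(0)$, and $x_i^{k+1}$ is the time average of $p_i$ over stage $k$.

2. *Jumps.* At each tick of a private Poisson clock of unit rate, the system draws an integer $J\ge0$ with $\Pr(J\ge l)=\lambda_l$ and a vector $\omega$ uniform in the unit ball. If
$$y_i>\delta_J\qquad\text{or}\qquad|p_i-x_i^k|>2^{-J}\rho_i, \tag{5}$$
it *jumps*, that is, it replaces $p_i$ by $x_i^k+\rho_i\omega$. All clocks and draws are independent.

3. *Radius.* The radius is $\rho_i=\delta_k$ until the system has made $B_k$ jumps in stage $k$. It is $\rho_i=1/\delta_k$ for the remainder of that stage.

With a constant $\alpha>0$, introduce the dynamic system
$$\dot z_i=-\alpha(\dot q_i+z_i)-\alpha^2(q_i-p_i),\qquad s_i=\dot q_i-z_i. \tag{6}$$
The adaptive controller is
$$\tau_i=-K_is_i+Y_i(q_i,\dot q_i,z_i,\dot z_i)\hat\vartheta_i,\qquad \dot{\hat\vartheta}_i=-\Gamma_iY_i^T(q_i,\dot q_i,z_i,\dot z_i)s_i, \tag{7}$$
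where $K_i$ and $\Gamma_i$ are constant, symmetric and positive definite.

*Remark 1:* The network enters the controller only through the comparison $y_i>\delta_J$, which is one bit per tick. The second test in (5) keeps a system from resting far from its home, where the others might be unable to reach it. The large radius lets distant systems find each other, and it will be shown to be used in only finitely many stages.

*Theorem 1:* Let Assumptions 1 and 2 hold, and let the delays be bounded. For any initial conditions, the controller given by rules 1–3, (6) and (7) ensures the following with probability one.

1. The signals $q_i$, $\dot q_i$, $\hat\vartheta_i$ and $\tau_i$ are bounded, $\dot q_i\to0$, and there is a random point $\xi^*$ such that $\xi_i\to\xi^*$ for all $i$.
2. For the standard ladder with $\gamma_l=l\,2^l$, and for every $\eta\in(0,1)$, the error $\xi_i(t)-\xi^*$ is the sum of a term that is $O\big(e^{-(\ln t)^\eta}\big)$ and a vanishing term in $\mathcal L_2$.

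By Lemma 1, there is thus a consensus controller for every pair of class-$\mathcal K$ bounds, and one controller serves all sensors satisfying (3).

We need two propositions. Below, $c$ denotes a nonrandom constant that may change from line to line. It may depend on all data of the problem, including the initial conditions, but not on $k$ or $t$. "Large $k$" means that $k$ exceeds such a constant.

A home moves by at most $1/\delta_k$ at the end of stage $k$, and $\delta_{k+1}\le\delta_k/2$. Therefore
$$|x_i^k|\le c/\delta_{k-1},\qquad |p_i|\le c/\delta_k\ \text{ up to the end of stage } k. \tag{8}$$

*Proposition 1:* The solution exists for all time, $s_i\in\mathcal L_2\cap\mathcal L_\infty$ and $\hat\vartheta_i\in\mathcal L_\infty$. Moreover, $q_i=\bar q_i+e_i$, where:

1. $\sum_I\sup_I|e_i|^2\le c$ for every family of nonoverlapping intervals $I$ of length at least one;
2. if $t'\le t$ lie in stage $k$ and $p_i$ is constant on $[t',t)$, then $|\bar q_i(t)-p_i(t')|\le c\,\delta_k^{-1}e^{-\alpha(t-t')/2}$.

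*Proof:* Let $\Delta\vartheta_i=\hat\vartheta_i-\vartheta_i$. Equations (1) and (7) give
$$M_i\dot s_i+C_is_i=-K_is_i+Y_i\Delta\vartheta_i. \tag{9}$$
The function $V_i=\frac12s_i^TM_is_i+\frac12\Delta\vartheta_i^T\Gamma_i^{-1}\Delta\vartheta_i$ satisfies $\dot V_i=-s_i^TK_is_i$. Hence $s_i$ and $\hat\vartheta_i$ are bounded and $\int|s_i|^2\le c$, whatever $p_i$ does. With $v_i=q_i+z_i/\alpha$, system (6) becomes
$$\dot v_i=\alpha(p_i-v_i),\qquad \dot q_i=\alpha(v_i-q_i)+s_i, \tag{10}$$
which excludes finite escape. Define $\bar q_i$ and $e_i$ by
$$\dot{\bar q}_i=\alpha(v_i-\bar q_i),\quad \bar q_i(0)=q_i(0),\qquad \dot e_i=-\alpha e_i+s_i,\quad e_i(0)=0 .$$
Then $\int_0^\infty(|e_i|^2+|\dot e_i|^2)\le c$. Statement 1) follows from $\sup_I|e_i|^2\le2\int_I(|e_i|^2+|\dot e_i|^2)$. By (8), $v_i$ and $\bar q_i$ are bounded by $c/\delta_k$ in stage $k$. Statement 2) follows because the filter from $p_i$ to $\bar q_i$ has a double pole at $-\alpha$ and unit static gain. ∎

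We now express the set points and homes in the common space, and denote their diameters by
$$P_i=A_ip_i+b_i,\qquad D(t)=\max_{i,j}|P_i(t)-P_j(t)|,$$
$$X_i^k=A_ix_i^k+b_i,\qquad \bar D_k=\max_{i,j}|X_i^k-X_j^k| .$$
Let $\bar o=\max_io_i$ and $t_k=\Sigma_k+\bar o$. For large $k$, the interval $[t_k,\Sigma_{k+1})$ is nonempty, and on it all systems are in stage $k$. Let $\kappa\ge1$ bound all the norms $\|A_i\|$ and $\|A_i^{-1}\|$. Increase $N$ so that $2^N\ge3\kappa^2$, and set
$$G=2N+n+1,\qquad Q=(2n+2)G .$$

The next proposition says that the set points agree, and stay still, for most of a stage.

*Proposition 2:* The following holds for large $k$. Let $\ell$ be an integer with $k\le\ell\le2k$, let $\rho\in\{\delta_k,1/\delta_k\}$ and $\beta\ge0$, and let $t^*\in[t_k,\Sigma_{k+1}]$ be a stopping time. Suppose that, whenever $t^*>t_k$,

- $\bar D_k\le\delta_k^{1/4}\rho$;
- $\rho_i\le\rho$ on $[t_k,t^*)$ for all $i$;
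- at most $\beta$ jumps in $(t_k,t^*)$ are made with $\rho_i\ne\rho$.

Define
$$\Psi=\lambda_\ell L_k+\frac{\beta+1}{\lambda_{\ell+Q}} .$$
Then the expected amount of time in $[t_k,t^*)$ during which $D(t)>\delta_\ell$ is at most $\Psi$. The expected number of jumps in $(t_k,t^*]$ is at most $(n+1)\Psi$.

*Proof:* Set
$$\epsilon=\delta_{\ell+Q},\qquad T=2T_0,\qquad S=\bar T+\frac6\alpha\ln\frac1\epsilon,\qquad W=(n^2+1)(T+S).$$
Then $\rho\le1/\delta_k\le1/\epsilon$, and $W\ge1$ for large $k$. By (4),
$$\ln(1/\epsilon)=o(\gamma_\ell),\qquad W=o(\gamma_\ell). \tag{11}$$

*Step 1: Cycles.* Starting at $t_k$, divide time into cycles. A cycle that starts at $\sigma$ ends at $\sigma+W$ if $D(\sigma+W)>\delta_\ell$. Otherwise it ends at the first jump after $\sigma+W$. The starting times are stopping times. Let $\Theta$ be the number of cycles that start before $t^*$.

Before $t^*$, the inequality $D(t)>\delta_\ell$ can hold only in the first $W$ time units of a cycle. These contain $nW$ ticks in conditional expectation, and the remainder of the cycle contains at most one jump. It therefore suffices to prove
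$$W\,\mathbb E\Theta\le\Psi. \tag{12}$$

Call a cycle *regular* if it ends before $t^*$, all $|e_i|\le\epsilon$ throughout it, and each of its jumps, including any that ends it, is made with $\rho_i=\rho$. By Proposition 1, at most $\beta+1+c\epsilon^{-2}$ of the $\Theta$ cycles are not regular.

Suppose that $[t-S,t]$ lies in a regular cycle and that no jump occurs in $(t-S,t)$. Since $c\,\delta_k^{-1}\epsilon^3\le\epsilon$ for large $k$, Proposition 1 gives
$$|\xi_i(t')-P_i(t^-)|\le2\kappa\epsilon\qquad\text{for all } i \text{ and all } t'\in[t-\bar T,t]. \tag{13}$$

*Step 2: Choice of a scale and a target.* Condition on the past at the start $\sigma<t^*$ of a cycle. For $j=0,\dots,n^2$, let *window* $j$ be the interval of length $T$ that starts at $\sigma+j(T+S)$. Each window is followed by a pause of length $S$.

Each window contains one of the intervals in Assumption 1, so its union graph has a root that is known at time $\sigma$. Some vertex $i^*$ is this root for at least $n$ of the windows $1,\dots,n^2$.

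At time $\sigma$, consider the $2n$ distances $|P_i-P_{i^*}|$ and $|P_i-X^k_{i^*}|$, and the ratio $\theta=|p_{i^*}-x^k_{i^*}|/\rho$. Among the $2n+2$ values $l=\ell,\ell+G,\dots,\ell+(2n+1)G$, choose the first for which
$$\text{none of the distances lies in }(\delta_{l+G},\delta_l],\qquad\theta\notin(2^{-l-G},2^{-l}]. \tag{14}$$
Such a value exists because each of the $2n+1$ numbers excludes at most one. Note that $\epsilon\le\delta_{l+G}$. Define the target
$$Z=\begin{cases}P_{i^*}(\sigma)&\text{if }\theta\le2^{-l-G},\\ X^k_{i^*}&\text{if }\theta>2^{-l}.\end{cases}$$

In both cases $|Z-X^k_{i^*}|\le\kappa2^{-l-G}\rho$. Since $\delta_j\le2^{-2^j}$ for all $j$ and $l+G\le2k+Q$, we also have, for large $k$,
$$\delta_{l+G}\le\delta_{l+G-1}\delta_k\le2^{-l-G}\rho,\qquad\bar D_k\le\delta_k^{1/4}\rho\le2^{-l-G}\rho .$$
Hence, for every $i$ and every $p\in\mathbb R^m$,
$$|A_ip+b_i-Z|\le\delta_{l+G}\ \Rightarrow\ |p-x_i^k|\le3\kappa^22^{-l-G}\rho\le2^{-(l+G-N)}\rho. \tag{15}$$

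*Step 3: A favorable event.* Call a tick of system $i$ *good* if
$$J\ge l+N+1,\qquad|A_i(x_i^k+\rho\omega)+b_i-Z|\le\epsilon .$$
The vectors $\omega$ satisfying the second condition include a ball of radius $\epsilon/(\kappa\rho)\ge\epsilon^2/\kappa$. By (15), they all lie in the unit ball. A tick is therefore good with probability at least $\lambda_{l+N+1}(\epsilon^2/\kappa)^m$.

Let the set $\mathcal A$ consist initially of $i^*$ and all $i$ with $|P_i(\sigma)-Z|\le\delta_{l+G}$. Put $H=1/\lambda_{l+G-N}$. The event $\mathcal E$ is defined by the following requirements, imposed in chronological order.

(a) If $\theta>2^{-l}$, then window $0$ contains one good tick of $i^*$.

(b) Consider each later window whose root is $i^*$, as long as $\mathcal A$ is not the whole vertex set. Look at the graphs that would occur in this window if it contained no tick. Their union graph has root $i^*\in\mathcal A$, so it has an edge $(i,j)$ with $i\notin\mathcal A$ and $j\in\mathcal A$. Fix one such edge. We require one good tick of $i$ in the set of times at which this edge would be present, and then add $i$ to $\mathcal A$.

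(c) No other tick occurs in $(\sigma,\sigma+W]$.

(d) No tick with $J\ge l+G-N$ occurs in $(\sigma+W,\sigma+W+H]$.

The set of times in (b) has measure at least $T_D$ and is known at the start of the window. The required tick is the first one in that window, so by causality the edge is indeed present when it occurs. At most $n$ good ticks are required, and at the end $\mathcal A$ contains every vertex.

We apply the strong Markov property of the Poisson clocks window by window. Requirement (d) has probability $e^{-n}$, and we obtain
$$\Pr(\mathcal E\mid\text{past})\ge e^{-n}e^{-nW}\Big[\min\{1,T_D\}\,\lambda_{l+N+1}(\epsilon^2/\kappa)^m\Big]^n\ge\epsilon^c\lambda_{l+N+1}^n .$$
By (4) and the choice of $G$, we have $\gamma_{l+G-N}\ge2^n\gamma_{l+N+1}\ge(n+2)\gamma_{l+N+1}$. Together with (11), this gives
$$H\Pr(\mathcal E\mid\text{past})\ge\epsilon^ce^{2\gamma_\ell}\ge W/\lambda_\ell \tag{16}$$
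for large $k$.

*Step 4: On $\mathcal E$, a regular cycle lasts at least $H$.* Call a system *near* if $|P_i-Z|\le\delta_{l+G}$. The tick in (a), if required, causes a jump, because $|p_{i^*}-x_{i^*}^k|>2^{-l}\rho\ge2^{-J}\rho_{i^*}$. Thus all members of $\mathcal A$ are near after window $0$. By (14), all other systems satisfy $|P_i-Z|>\delta_l$.

At a tick required in (b), estimate (13) yields
$$d_i\ge\delta_l-\delta_{l+G}-4\kappa\epsilon>\delta_{l+1}$$
for large $k$. By (2), $y_i>\delta_{l+N+1}\ge\delta_J$. System $i$ therefore jumps and becomes near, while no other set point changes. By induction, all systems are near before the last pause, and $D(\sigma+W)\le2\delta_{l+G}\le\delta_\ell$.

The cycle thus ends at the next jump. At that instant, (13) gives $d_i\le(2+4\kappa)\delta_{l+G}\le\delta_{l+G-1}$ for every $i$. By (2) and (15), the quantities tested in (5) satisfy
$$y_i\le\delta_{l+G-N-1},\qquad|p_i-x_i^k|\le2^{-(l+G-N)}\rho .$$
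The jump is made with $\rho_i=\rho$, so it requires $J\ge l+G-N$. By (d), it occurs after $\sigma+W+H$.

*Step 5: Counting.* The regular cycles have total length at most $L_k$, and always $H\le1/\lambda_{\ell+Q}$. Summing over the $\Theta$ cycles, each with its own $H$ and $\mathcal E$, we get
$$\sum H\,\mathbf 1_{\mathcal E}\le L_k+\frac{\beta+1+c\epsilon^{-2}}{\lambda_{\ell+Q}} .$$
By (16), the expectation of the left side is at least $W\,\mathbb E\Theta/\lambda_\ell$. By (11), $\lambda_\ell(1+c\epsilon^{-2})\le1$ for large $k$. This proves (12). ∎

*Remark 2:* A single scale would not suffice. A system that almost agrees with its neighbors is reluctant to jump, and the wait for it could exceed the pause that follows. The empty band in (14) separates the systems that must move from those that need not. The length of the pause, set by the bottom of the band, then outweighs the cost of the moves, set by its top.

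*Proof of Theorem 1:* We first show that the homes approach each other. Apply Proposition 2 with
$$\rho=1/\delta_k,\qquad\ell=k+2,\qquad\beta=nB_k,\qquad t^*=\Sigma_{k+1}.$$
By (8), $\bar D_k\le c\,\delta_k^{-1/2}\le\delta_k^{1/4}\rho$ for large $k$. The other two hypotheses follow from rule 3.

Let $U_k$ be the amount of time in $[t_k,\Sigma_{k+1})$ during which $D(t)>\delta_{k+2}$. We have $B_k\le2\lambda_{k+\nu_k}L_k$, and $\lambda_{k+\nu_k}\le\lambda_{k+2+Q}^2$ once $\nu_k\ge Q+3$. Hence $\mathbb EU_k\le c\lambda_{k+2}L_k$.

The point $X_i^{k+1}$ is the average of $P_i$ over an interval of length $L_k$. That interval contains $[t_k,\Sigma_{k+1})$ and exceeds it in length by $\bar o$. By (8),
$$\bar D_{k+1}\le\delta_{k+2}+\frac{c\,(U_k+\bar o)}{\delta_kL_k}.$$
Markov's inequality, the bound $1/L_k\le\lambda_{k+2}$, and (4) give
$$\Pr(\bar D_{k+1}>2\delta_{k+2})\le\frac{c\lambda_{k+2}}{\delta_k\delta_{k+2}}\le\lambda_{k+2}^{1/2}$$
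for large $k$. These probabilities are summable, and $2\delta_{k+2}\le\delta_{k+1}^{5/4}$. By the Borel–Cantelli lemma, almost surely
$$\bar D_k\le\delta_k^{5/4} \tag{17}$$
for all but finitely many $k$.

We next show that the large radius falls out of use. If (17) fails, let $t^*=t_k$. Otherwise, let $t^*$ be the first time $t\ge t_k$ by which some system has made $B_k$ jumps in stage $k$, capped at $\Sigma_{k+1}$. Proposition 2 now applies with
$$\rho=\delta_k,\qquad\ell=k+\nu_k+1,\qquad\beta=0 .$$
Once $\nu_k\ge Q+2$, we have $1/L_k\le\lambda_\ell\lambda_{\ell+Q}$, and so $\Psi\le2\lambda_\ell L_k$.

Suppose that (17) holds and some system makes $B_k$ jumps in its stage $k$. Then the jumps in $(t_k,t^*]$ and the ticks in $[\Sigma_k,t_k]\cup[\Sigma_{k+1},t_{k+1}]$ together number at least $B_k$. By Markov's inequality, this has probability at most
$$\frac{2(n+1)\lambda_\ell L_k+2n\bar o}{B_k}\le\frac{c\lambda_\ell}{\lambda_{k+\nu_k}}\le c\lambda_{k+\nu_k},$$
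which is again summable. Almost surely, therefore, all systems keep $\rho_i=\delta_k$ in all but finitely many stages.

From then on, $|p_i-x_i^k|\le\delta_k$ during stage $k$, and hence $|x_i^{k+1}-x_i^k|\le\delta_k$. Each $x_i^k$ converges to a limit $x_i^*$, and
$$|p_i(t)-x_i^*|\le3\delta_k\qquad\text{during stage }k. \tag{18}$$
By (17), the points $A_ix_i^*+b_i$ coincide. Call this point $\xi^*$.

By (10) and (18), $v_i$ and $\bar q_i$ converge to $x_i^*$. Proposition 1 gives $e_i\to0$, so $\xi_i\to\xi^*$ and $z_i\to0$. The signals $\dot q_i=z_i+s_i$, $\dot z_i$ and $\tau_i$ are then bounded, and so is $\dot s_i$ by (9). Since $s_i\in\mathcal L_2$, it follows that $s_i\to0$ and $\dot q_i\to0$. This proves 1).

For the choices in 2), a time $t$ in stage $k$ satisfies $\ln t\le\gamma_{k+2\nu_k}+c=2^{k(1+o(1))}$, while $\delta_k=2^{-2^k}$. By (18), $|p_i(t)-x_i^*|=O(e^{-(\ln t)^\eta})$ for every $\eta<1$. The exponentially stable filter passes this family of bounds on to $\bar q_i-x_i^*$. The remaining term is $A_ie_i\in\mathcal L_2$. ∎

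*Remark 3:* As in [1], the adaptive loop supplies only $s_i\in\mathcal L_2$, with no rate and no parameter convergence. Here this suffices because an error of finite energy can spoil only $O(\epsilon^{-2})$ cycles.

## IV. Limits of Consensus With Scalar Sensing

In this section, we show that the prior bounds on the sensor cannot be dropped, and that slow convergence is inherent at bounded speed. Two systems and a fixed graph are enough.

Let $m\ge2$. System 1 has no neighbor and reads zero, and system 2 senses system 1 without delay. Take $A_1=A_2=I$, $b_2=0$ and an unknown $b_1=b$, and fix the initial states in the systems' own coordinates. A *protocol* is any pair of causal, possibly randomized controllers that use only their own states and readings and yield unique solutions for all time. They may know the dynamics exactly.

*Theorem 2:* In this setting, the following statements hold.

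1. For every protocol, there exist $b$ and a continuous function $h:\mathbb R^m\to[0,1]$, vanishing only at the origin and equal to one outside a compact set, such that the sensor $y_2=h(\xi_2-\xi_1)$ gives $\Pr(\xi_2-\xi_1\to0)<1$.
2. Let $a>m/(m-1)$, and let the protocol keep $|\dot q_i|\le V$. There is $c_0>0$ with the following property. For each large $t$, some $b$ and some sensor with $\frac14\min\{d_2,1\}^a\le y_2\le d_2$ give
$$\Pr\Big(|\xi_2(t)-\xi_1(t)|\ge c_0\,t^{-1/(a(m-1)-m)}\Big)\ge\frac12 .$$

*Proof:* Let $w=q_2-q_1$, so that $\xi_2-\xi_1=w-b$, and consider readings of the form $y_2=f(w)$. The path $w$ is determined by $f$ and the random draws. If two functions $f$ agree outside a closed ball, their paths agree until they first reach that ball.

*Statement 1).* Suppose that the protocol succeeds almost surely for all $b$ and $h$ as in the statement. Let $f:\mathbb R^m\to(0,1]$ be continuous and equal to one outside a compact set. Its path has two properties.

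(i) For any time $t$, every open ball contains an arbitrarily small closed ball that is visited by time $t$ with arbitrarily small probability. Indeed, $w([0,t])$ is a compact Lebesgue-null set because $m\ge2$. By Fubini's theorem, almost every point is visited with probability zero, and it remains to shrink a ball about such a point.

(ii) After any time $t$, the path almost surely visits the open ball $\mathcal O'$ of radius one centered at $(3,0,\dots,0)$. To see this, take a closed ball $\mathcal B\subset\mathcal O'$ as in (i), and lower $f$ inside $\mathcal B$ to create a single zero at its center. The modified path converges to that center, so the original path reaches $\mathcal B$ almost surely. It does so after time $t$ with probability arbitrarily close to one.

Start with $f_0\equiv1$, $u_0=0$ and the open unit ball $\mathcal O_0$. Suppose that $f_j\ge2^{-j}$, with equality on the open ball $\mathcal O_j$. By (ii), choose $u_{j+1}>u_j+1$ such that the path of $f_j$ visits $\mathcal O'$ during $(u_j,u_{j+1}]$ with probability at least $1-2^{-j-1}$. By (i), choose a closed ball $\mathcal B_j\subset\mathcal O_j$ of radius at most $2^{-j}$ that this path visits by time $u_{j+1}$ with probability at most $2^{-j-1}$. Lower $f_j$ inside $\mathcal B_j$ to obtain a continuous $f_{j+1}\ge2^{-j-1}$, with equality on a smaller open ball $\mathcal O_{j+1}\subset\mathcal B_j$.

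The functions $f_j$ converge uniformly to a continuous function $f$. Its only zero is the common point $b\in\mathcal O_0$ of the balls $\mathcal B_j$. Since $f=f_j$ outside $\mathcal B_j$, the path of $f$ visits $\mathcal O'$ during $(u_j,u_{j+1}]$ with probability at least $1-2^{-j}$. Almost surely it does so for infinitely many $j$, and so it does not converge to $b$. This contradicts success for $h=f(b+\cdot)$.

*Statement 2).* For $0<r\le1/3$ and $|b|\le r$, define
$$f^0(w)=\tfrac14\min\{|w|+r,1\}^a,\qquad f^b(w)=\min\{|w-b|,f^0(w)\}.$$
The reading $f^b$ obeys the stated bounds, because $|w|+r\ge|w-b|$. If $|w|\ge2r$, then $|w-b|\ge(|w|+r)/3\ge f^0(w)$. If $|w|<2r$, then $f^0(w)\le(3r)^a$. Hence $f^b=f^0$ outside the ball of radius $(3r)^a$ about $b$.

Draw $b$ uniformly from the ball of radius $r$, independently of the path $w^0$ of $f^0$. Up to time $t\ge1$, this path has length at most $2Vt$. Its $(3r)^a$-neighborhood therefore contains $b$ with probability at most $c\,t\,r^{a(m-1)-m}$. For large $t$, choose $r$ so that this bound equals $1/4$. Also, $|w^0(t)-b|<r/2$ has probability at most $2^{-m}\le1/4$. With probability at least $1/2$, then, the true path coincides with $w^0$ up to time $t$ and $|w(t)-b|\ge r/2$. The same bound holds for some fixed $b$. ∎

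*Remark 4:* Each function $h$ in statement 1) lies between two class-$\mathcal K$ functions of the distance. Thus every such sensor is served by some controller, while no controller serves them all. The exponent in statement 2) tends to zero as $a\to\infty$. At bounded speed, no power of $t$ is therefore a worst-case rate for all the sensors (3).

*Remark 5:* Anonymous systems also need the randomization. Let two identical systems measure their exact mutual distance, with $A_1=A_2=I$, $b_1\ne b_2$, and equal initial states and starting times. Identical deterministic controllers give $q_1\equiv q_2$, so the distance never changes.

## V. Examples

Write $d_{ij}$ for the possibly delayed difference $\xi_i-\xi_j$. Let the weights $w_{ij}(t)$ be unknown and vary arbitrarily between two positive constants. Each reading below satisfies (3), so the standard ladder handles all of them with the same controller.

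1. The aggregated range $y_i=\sum_{j\in\mathcal N_i}w_{ij}|d_{ij}|$, and likewise the sum of squared ranges or the largest range.
2. Any of these readings, rounded to a power of ten when it is nonzero.
3. For $m=2$, the reading $y_i=\sum_{j\in\mathcal N_i}w_{ij}h(d_{ij})$ with $h(0)=0$ and $h(u)=(u_1^2+u_2^4)\big(2+\sin(1/|u|)\big)$. This sensor is anisotropic and is not monotone along any ray from the origin.

Orthogonal matrices $A_i$ describe systems without a common compass. With $A_i=I$, Theorem 1 gives $q_i-q_j\to b_j-b_i$, so the systems assume a formation that is encoded only in their sensors.

No simulation is reported. The stage lengths grow at least doubly exponentially, and the finitely many long-range searches can be very large. Like the universal stabilizer of [22], the controller shows what information is sufficient and is not meant for direct implementation.

## VI. Conclusion

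We have shown that uncertain Lagrangian systems can reach consensus almost surely when each senses one scalar that lies between known class-$\mathcal K$ functions of its disagreement. The result assumes bounded delays, equal clock rates, and uniformly rooted union graphs whose roots do not depend on the random draws. In dimension at least two and without a common origin, prior bounds on the sensor cannot be dispensed with. Additive sensor noise, roots chosen in reaction to the motion, and fast convergence for calibrated ranges are not covered by these results.
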